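# A Short Convergence Proof for the Modified Newton Method of Forsgren, Gill and Murray

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1989, Forsgren, Gill and Murray proposed a linesearch method that obtains a descent direction and a direction of negative curvature from a partial Cholesky factorization. For a twice continuously differentiable objective with a compact initial level set, they showed that at every limit point the gradient vanishes and the least eigenvalue of the Hessian satisfies an explicit lower bound.

This paper gives a short, self-contained proof of that theorem, with the same bound and without the compactness assumption. The factorization is controlled by a trace and a determinant. Both conclusions then follow from one application of Taylor's theorem at the limit point.

**Keywords:** Unconstrained minimization, modified Newton method, negative curvature, Cholesky factorization, linesearch, global convergence

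## 1. Introduction

We are concerned with the problem

$$\underset{x\in\Re^n}{\text{minimize}}\quad f(x),$$

where $f$ has continuous second derivatives and need not be convex. Linesearch methods that use negative curvature to reach second-order critical points include those of McCormick [McC77], Mukai and Polak [MP78] and Moré and Sorensen [MS79].

The method of Forsgren, Gill and Murray [FGM89] searches along a single combination of a descent direction and a direction of negative curvature. Its convergence theorem [FGM89, Theorem 7.1] comes after eighteen lemmas. These include a bound on element growth in an inverse Cholesky factor, an eigenvalue comparison by Lagrange multipliers, and a uniform estimate of Taylor remainders. Separate arguments then treat the curvature, the gradient when the amount of backtracking is bounded, and the gradient when it is unbounded.

We know of no other proof of this theorem, since the related later work treats different iterations. Forsgren, Gill and Murray [FGM95] develop a partial Cholesky factorization for use with a curvilinear search. Forsgren and Murray [FM97] give a relatively short convergence proof for a method with linear inequality constraints. Gould *et al.* [GLRT00] choose one of the two directions at each iteration. Curtis and Robinson [CR19] use other step rules and assume Lipschitz continuous derivatives. A recent account of modified Newton methods is given in [AFG26].

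The proof presented here needs three short lemmas and quotes no result from the optimization literature. Its main step is to pass to the limit first and expand $f$ afterwards. If the limit point violated either conclusion, some trial step would pass the linesearch test strictly there. It would then pass at nearby iterates as well, and $f$ would fall by a fixed amount infinitely often.

The ingredients have precedents. The principle that a decrease persists near a nonoptimal point underlies the convergence theories of Zangwill [Zan69] and Polak [Pol71]. Taking a convergent subsequence of directions is standard for Armijo searches; see Bertsekas [Ber99, Proposition 1.2.1]. Trace and determinant estimates are familiar from quasi-Newton theory; see Byrd and Nocedal [BN89]. Discarding the semidefinite term in (3.3) below is classical, and we recall its use for the same purpose in [FGM95]. The calculations in Lemma 4.1(b)–(d) follow [FGM89]. Lemma 5.1 merges two lemmas of that report, which derive from [MS79]. The contribution here is the combination of these devices into a shorter proof.

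## 2. Basics

### 2.1. Assumptions

The only standing assumption is:

**A1.** The function $f:\Re^n\to\Re$ is twice continuously differentiable.

The following further assumption of [FGM89] is needed only in Corollary 6.1.

**A2.** The set $\{x: f(x)\le f(x_0)\}$ is compact.

### 2.2. Preassigned parameters

The constants of the method satisfy

$$\epsilon,\ \eta,\ \mu,\ \gamma\in(0,1),\qquad h_{\min}>0,\qquad 0<\alpha_{\min}\le\alpha_{\max}<\infty.$$

This includes the range $\mu\in(0,\frac12)$ of [FGM89]. We also set

$$\kappa=(1/\eta-1)\,\epsilon^2h_{\min}>0.$$

### 2.3. Terminology

Norms are Euclidean, $e_i$ is the $i$-th coordinate vector, and $\lambda_{\min}$ denotes the least eigenvalue. Sections 3 and 4 concern a single point $x$, with $g=\nabla f(x)$ and $H=\nabla^2f(x)$. In those sections the variables are listed in pivot order, which changes no norm, inner product or eigenvalue. From Section 5 onward the original order is used, and a subscript $k$ marks a quantity computed at $x_k$.

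## 3. The Cholesky Factorization

Define

$$h=\max\{\max_i H_{ii},\ h_{\min}\}.\tag{3.1}$$

The method applies Cholesky elimination to $H$, pivoting on the largest remaining diagonal element for as long as that element is at least $\epsilon^2h$. If $n_1$ pivots are accepted, the result is a partition and a Schur complement

$$H=\begin{pmatrix}H_{11}&H_{12}\\H_{21}&H_{22}\end{pmatrix},\qquad S=H_{22}-H_{21}H_{11}^{-1}H_{12},$$

where $H_{11}$ is positive definite of order $n_1$. Either $H_{11}$ or $S$ may be empty. Since $\det H_{11}$ is the product of the accepted pivots, the pivot rule gives

$$\det H_{11}\ge(\epsilon^2h)^{n_1}\qquad\text{and}\qquad S_{ii}\le\epsilon^2h\ \text{ for all } i.\tag{3.2}$$

For any vector $v$ with blocks $v_1$ and $v_2$, completing the square gives

$$v^THv=w^TH_{11}w+v_2^TSv_2,\qquad\text{where}\quad w=v_1+H_{11}^{-1}H_{12}v_2.\tag{3.3}$$

The modified Hessian is the $n\times n$ matrix

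$$B=\begin{pmatrix}H_{11}&0\\0&hI\end{pmatrix}.$$

**Lemma 3.1.** *Every eigenvalue of $B$ lies between $\epsilon^{2n}h/n^{n-1}$ and $nh$.*

**Proof.** The eigenvalues are positive, and their sum is $\operatorname{trace}B\le nh$ by (3.1). Hence each is at most $nh$. Their product is $\det B\ge(\epsilon^2h)^n$ by (3.2), so each is at least $(\epsilon^2h)^n/(nh)^{n-1}$. ∎

## 4. Computation of the Search Direction

The search direction is $p=s+\beta d$, where $s=-B^{-1}g$ and $d$ and $\beta$ are defined as follows.

Let $\rho=\max_{i,j}|S_{ij}|$, with $\rho=0$ if $S$ is empty. If $\rho<\epsilon^2h/\eta$, then $d=0$. Otherwise (3.2) shows that no diagonal element of $S$ equals $+\rho$. The method takes $u=e_i$ if $S_{ii}=-\rho$ for some $i$. Failing that, it takes $u=(e_i-\operatorname{sgn}(S_{ij})e_j)/\sqrt2$ for a pair $i\ne j$ with $|S_{ij}|=\rho$. It then sets

$$d=\pm\begin{pmatrix}-H_{11}^{-1}H_{12}u\\u\end{pmatrix},\qquad\text{with a sign for which } g^Td\le0.\tag{4.1}$$

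If $d\neq0$ and $s^THs\ge d^THd$, then $\beta$ is the larger root of the equation $(s+\beta d)^TH(s+\beta d)=d^THd$, namely

$$\beta=-\sigma+\sqrt{\sigma^2+1-\frac{s^THs}{d^THd}},\qquad\text{where}\quad\sigma=\frac{s^THd}{d^THd}.\tag{4.2}$$

In all other cases $\beta=0$.

**Lemma 4.1.** *The search direction has the following properties.*

(a) *If $d=0$, then $\lambda_{\min}(H)\ge-n\epsilon^2h/\eta$.*

(b) *If $d\ne0$, then $\beta$ is well defined and nonnegative, and $p^THp\le d^THd\le-\kappa$.*

(c) $g^Tp\le-\|g\|^2/(nh)$.

(d) *The vector $p$ remains bounded as $x$ ranges over a bounded set.*

**Proof.** (a) Here $\rho<\epsilon^2h/\eta$. For every $v$, (3.3) and the Cauchy–Schwarz inequality give

$$v^THv\ge v_2^TSv_2\ge-\rho\|v_2\|_1^2\ge-n\rho\|v\|^2,$$

where $\|\cdot\|_1$ is the sum of the absolute values of the components.

(b) Taking $v=d$ in (3.3) gives $w=0$. Hence $d^THd=u^TSu$, which is either $-\rho$ or $\frac12(S_{ii}+S_{jj})-\rho$. By (3.2), both are at most $\epsilon^2h-\rho\le-\kappa$. If $s^THs<d^THd$, then $p=s$ and the claim holds. Otherwise $s^THs/d^THd\le1$, so the radicand in (4.2) is at least $\sigma^2$. Thus $\beta\ge0$, and $p^THp=d^THd$ by construction.

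(c) Since $\beta g^Td\le0$, Lemma 3.1 gives $g^Tp\le g^Ts=-g^TB^{-1}g\le-\|g\|^2/(nh)$.

(d) On a bounded set, $g$ and $H$ are bounded by A1. By Lemma 3.1 and $h\ge h_{\min}$, so are $B^{-1}$ and its block $H_{11}^{-1}$. As $\|u\|=1$, it follows that $s$ and $d$ are bounded. The only denominator in (4.2) is $d^THd\le-\kappa$, so $\beta$ is bounded too. ∎

## 5. Computation of the Iterates

At the iterate $x_k$, let

$$a_k=g_k^Tp_k,\qquad b_k=\begin{cases}0&\text{if } d_k=0,\\ p_k^TH_kp_k&\text{if } d_k\ne0,\end{cases}\qquad m_k(t)=\mu a_kt+\tfrac12\mu^2b_kt^2.$$

Lemma 4.1 gives $a_k\le0$ and $b_k\le0$, so $m_k$ is nonpositive and nonincreasing for $t\ge0$.

The linesearch starts from an arbitrary $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$. It finds the least integer $i=i_k\ge0$ such that

$$f(x_k+\gamma^i\alpha_kp_k)-f(x_k)\le m_k(\gamma^i\alpha_k),\tag{5.1}$$

and sets

$$x_{k+1}=x_k+\gamma^{i_k}\alpha_kp_k.\tag{5.2}$$

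These are the rules (6.1) and (6.2) of [FGM89]. The next lemma is stated for an arbitrary point and direction, so that it can be applied to their limits.

**Lemma 5.1.** *Given $x$ and $p$, let $a=\nabla f(x)^Tp$, and let $b$ be either $0$ or $p^T\nabla^2f(x)p$. Suppose that $a$ and $b$ are nonpositive and not both zero, and put $m(t)=\mu at+\frac12\mu^2bt^2$. Then, for all sufficiently small $t>0$,*

$$f(x+tp)-f(x)<m(t)<0.$$

**Proof.** Clearly $m(t)<0$ for $t>0$. If $a=0$, then $b\neq 0$, and so $b=p^T\nabla^2f(x)p$. Taylor's theorem therefore gives

$$\lim_{t\to0+}\frac{f(x+tp)-f(x)}{m(t)}=\begin{cases}1/\mu&\text{if } a<0,\\1/\mu^2&\text{if } a=0.\end{cases}$$

Both values exceed one. ∎

In particular, $i_k$ exists when $a_k$ and $b_k$ are not both zero. When both are zero, Lemma 4.1 gives $g_k=0$ and $d_k=0$, so that $p_k=0$ and $i_k=0$. The iteration is thus well defined.

## 6. Global Convergence Properties

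**Theorem 6.1.** *Assume A1, and let $\{x_k\}_{k=0}^\infty$ be generated by (5.2). Every limit point $\bar x$ satisfies*

$$\nabla f(\bar x)=0\qquad\text{and}\qquad\lambda_{\min}(\nabla^2f(\bar x))\ge-\frac{n\epsilon^2\bar h}{\eta},$$

*where $\bar h=\max\{\max_i(\nabla^2f(\bar x))_{ii},\,h_{\min}\}$.*

**Proof.** The sequence $\{f(x_k)\}$ is nonincreasing and has $f(\bar x)$ as a limit point. It therefore converges, and

$$f(x_{k+1})-f(x_k)\to0.\tag{6.1}$$

Take a subsequence, indexed by $J$, along which $x_k\to\bar x$. By Lemma 4.1(d), we may refine it so that $p_k\to\bar p$, $\alpha_k\to\bar\alpha>0$, and $d_k$ is either always zero or never zero. All limits below are taken along $J$. By continuity, $h_k\to\bar h$, $a_k\to a=\nabla f(\bar x)^T\bar p\le0$ and $b_k\to b\le0$, where $b$ is either $0$ or $\bar p^T\nabla^2f(\bar x)\bar p$.

Suppose that $a$ and $b$ are not both zero. By Lemma 5.1, we can fix an integer $i\ge0$ such that

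$$f(\bar x+\gamma^i\bar\alpha\bar p)-f(\bar x)<m(\gamma^i\bar\alpha)<0.$$

The first inequality is strict, so by continuity (5.1) holds with this $i$ for all large $k\in J$. For such $k$ we have $i_k\le i$. Since $m_k$ is nonincreasing,

$$f(x_{k+1})-f(x_k)\le m_k(\gamma^{i_k}\alpha_k)\le m_k(\gamma^i\alpha_k)\to m(\gamma^i\bar\alpha)<0,$$

which contradicts (6.1). Hence $a=b=0$.

From $a=0$ and Lemma 4.1(c) we obtain $\|g_k\|^2\le-nh_ka_k\to0$, so $\nabla f(\bar x)=0$. From $b=0$ and Lemma 4.1(b) we obtain $d_k=0$ on $J$. Lemma 4.1(a) then gives $\lambda_{\min}(H_k)\ge-n\epsilon^2h_k/\eta$ on $J$, and the eigenvalue bound follows in the limit. ∎

The fact that negative curvature is used only finitely often is a step in the original proof [FGM89, Lemma 6.5]. Here it is a consequence.

**Corollary 6.1.** *If A1 and A2 hold, then $g_k\to0$, and $d_k=0$ for all sufficiently large $k$.*

**Proof.** By A2, every subsequence of the iterates has a convergent subsequence. By the preceding proof, the latter has a further subsequence along which $g_k\to0$ and $d_k=0$. Thus no subsequence can have $\|g_k\|$ bounded away from zero, or $d_k\ne0$ throughout. ∎

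## 7. Discussion

Theorem 6.1 contains Theorem 7.1 of [FGM89], for the same iteration and with the same constant. The two proofs compare as follows.

| Task | In [FGM89] | Here |
|---|---|---|
| Bounding $H_{11}^{-1}$ | Induction on the elements of the inverse factor (Lemmas 4.1–4.3) | Trace and determinant (Lemma 3.1) |
| Bounding $\lambda_{\min}(H)$ | Change of basis, Lagrange multipliers and Gerschgorin's theorem (Lemmas 3.1–3.4, 5.4) | One chain of inequalities from (3.3) |
| Taylor expansions | Two pointwise lemmas and a uniform remainder estimate (Lemmas 6.1, 6.2, 6.4) | One pointwise limit (Lemma 5.1) |
| Passing to the limit | Three arguments (Lemma 6.5 and two cases of Theorem 7.1) | One argument |

The report also compares the curvature along $d_k$ with the least eigenvalue of $H_k$ (its Lemma 5.3). The theorem does not require that comparison, and it is not reproved here.

The proof makes no use of the order in which pivots are chosen. It applies to any pivot rule that accepts only pivots of size at least $\epsilon^2h$ and stops only when no remaining diagonal element exceeds $\epsilon^2h$.

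Finally, the constant in the eigenvalue bound cannot be reduced. Let $e$ be the vector of ones, let $0<c<\epsilon^2h_{\min}/\eta$, and take

$$f(x)=\|x\|^4-\tfrac12c\,(e^Tx)^2,\qquad x_0=0.$$

Both A1 and A2 hold. At $x_0$ we have $g=0$, $h=h_{\min}$, $S=H=-c\,ee^T$ and $\rho=c$. Hence $p=0$, and every iterate equals $x_0$. The least eigenvalue there is $-nc$, which can be made arbitrarily close to $-n\epsilon^2\bar h/\eta$.
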